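# Log-Robust Portfolio Management with Completely Monotone Jumps: p Moments, p Jump Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study portfolio management when the continuously compounded rates of return are driven by Lévy processes of unknown law. The manager knows the first p ≥ 2 moments of each driver and assumes that its jumps are completely monotone, as in the Student, Logistic, Variance Gamma, Normal Inverse Gaussian, CGMY and Kou models. We prove that every such law is a mixture of laws that have the same first p moments and at most p types of exponential jumps, a Brownian part counting as one type. None of these laws can be dispensed with. For independent drivers, this reduces the worst-case Value-at-Risk of any portfolio, and the worst-case expectation of any bounded payoff, exactly to a finite-dimensional problem. The result fails for general Lévy processes, with jump sizes in place of jump types. We also treat unknown dependence with given mean and covariance. For long-only portfolios and nonnegative covariances, the allocation with the best worst-case Value-at-Risk at a confidence level above 50% then solves one second-order cone problem.

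**Keywords:** robust optimization, portfolio management, Lévy processes, moment problems.

## 1 Introduction

Kawas and Thiele (2008) argue that robust portfolio models should place the uncertainty on the continuously compounded rates of return. They view these rates as Lévy processes whose drift and variance are known, but whose tails are disputed. They replace the unknown law by range forecasts and a budget of uncertainty, solve the resulting problem by linear programming, and judge the allocation by its simulated Value-at-Risk under two distributions. This leaves open the question that motivates their model: among the Lévy models that fit the known moments, which ones are the worst for the manager?

Without the Lévy structure, the answer is classical. Under p moment constraints it suffices to consider laws with p + 1 atoms (Richter (1957), Winkler (1988)), and the same holds for each of several independent variables (Hoeffding (1955)). Discrete laws of this kind give the worst-case Value-at-Risk of El Ghaoui et al. (2003), but they are not plausible models of returns. Popescu (2005) extends the theory to convex classes of distributions, such as the unimodal laws with a given mode. Lévy models do not form a convex class, and an expectation is a nonlinear function of the jump measure, so these arguments do not apply. For another nonconvex class, the log-concave laws, Fradelizi and Guédon (2004) identify extreme points under a linear constraint. Our main theorem is in the same spirit.

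We work with Lévy processes whose jumps are completely monotone. The closest work on this class is that of Hackmann and Kuznetsov (2016), who use Gaussian quadrature to match 2k + 1 moments with k types of exponential jumps. Their process approximates the original one as k grows, whereas a worst-case analysis needs an exact statement for a fixed number of types. Székely and Bakirov (2003) and Hallman (2024) obtain extremal tail probabilities for weighted sums of chi-square or gamma variables. Their results concern a smaller class and the tails of a single linear combination. Portfolio wealth, in contrast, is a nonlinear function of several drivers. We know of no earlier exact reduction for arbitrary payoffs over this class of Lévy models.

Our proof lets the parameters of the model diffuse in such a way that the law of the return is a martingale while its first p moments stay fixed. Martingales of laws are the basis of Eldan's (2013) stochastic localization, and random walks that preserve linear constraints are used by Lovett and Meka (2015). With a single jump type, our process is a time change of Feller's (1951) branching diffusion. The new step is the moment-preserving construction for several types.

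**Contributions.**

- We show that a law with completely monotone jumps and p ≥ 2 finite moments is a mixture of laws with at most p jump types, each having the same first p moments.
- We show that this family is minimal: each of its members is the unique worst case for some polynomial criterion.
- We deduce an exact finite-dimensional formulation of worst-case Value-at-Risk for independent drivers in this class. It allows any factor loadings and short sales.
- When only the mean and covariance are known, and all linear combinations of the log-returns are in the class, we obtain a safe Log-robust model for long-only portfolios. It is exact when the covariances are nonnegative.

**Outline.** Section 2 treats independent drivers, and Section 3 treats unknown dependence. Section 4 gives numerical values, and Section 5 concludes. The appendix contains the proofs.

## 2 Portfolio Management with Independent Drivers

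### 2.1 Generalities

We use the following notation.

- $n$: the number of stocks,
- $d$: the number of uncertainty drivers,
- $w_0$: the initial wealth,
- $x_i$: the amount of money placed in stock $i$,
- $R_i=\ln(S_i(T)/S_i(0))$: the log-return of stock $i$ over the horizon $T$,
- $\nu_i$: the mean of $R_i$,
- $W(x)=\sum_i x_ie^{R_i}$: the final wealth.

An infinitely divisible law has *completely monotone jumps* if its Lévy measure has a density $\pi$ such that $\pi(y)$ and $\pi(-y)$ are completely monotone for $y>0$. A Gaussian part is allowed. We write $\mathcal C$ for the class of these laws that have finite variance.

The class contains the Normal, Logistic, Variance Gamma, Normal Inverse Gaussian, CGMY and Meixner laws, the Student laws with finite variance, and the model of Kou (2002). See Bondesson (1992) and Hackmann and Kuznetsov (2016). It is closed under affine maps and independent sums. The following parametrization is standard.

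**Lemma 2.1** *A random variable $X$ has a law in $\mathcal C$ if and only if $E[e^{\theta X}]=e^{\Psi(\theta)}$ for all imaginary $\theta$, where*

$$\Psi(\theta)=m\theta+\frac{\theta^2}{2}\int_{\mathbb R}\frac{M(dc)}{1-c\theta}\tag{1}$$

*for some real $m$ and some finite nonnegative measure $M$. The pair $(m,M)$ is unique, and $m=E[X]$. For an integer $l\ge2$, $E|X|^l$ is finite if and only if $\int|c|^{l-2}M(dc)$ is finite. The $l$-th cumulant is then $\frac{l!}{2}\int c^{l-2}M(dc)$.*

We call the points in the support of $M$ the *scales*, and we say that the law has *$k$ types* if it has $k$ scales. An atom of $M$ at zero is a Gaussian part. An atom of mass $M_j$ at $c_j\ne0$ is a Poisson number of jumps, with mean $M_j/(2c_j^2)$, each distributed as $c_j$ times a standard exponential variable.

We denote by $Z_c$ a variable with $m=0$ and $M=\delta_c$. It has mean zero and variance one, and $Z_0$ is standard Gaussian.

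### 2.2 Problem Setup

Let $R=\nu+LY$, where $L$ is a known $n\times d$ matrix and the drivers $Y_1,\dots,Y_d$ are independent, with mean zero and variance one. Independent stocks correspond to a diagonal $L$. The correlated model of Kawas and Thiele (2008) corresponds to taking $L$ equal to the square root of the covariance matrix.

Fix an integer $p\ge2$. The law of $Y_j$ is only known to lie in the set $\mathcal C_j$ of members of $\mathcal C$ that have prescribed finite moments of orders $1,\dots,p$ and whose scales lie in a prescribed closed interval $I_j\ni0$. We assume that $\mathcal C_j$ is nonempty. The choice $I_j=\mathbb R$ imposes no restriction, while $I_j=(-\infty,0]$ allows only downward jumps. A *model* is a choice of one law in each $\mathcal C_j$.

We measure Value-at-Risk as a low percentile of wealth, so the manager wants it to be large. For $0<\varepsilon<1$, its worst-case value is

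$$V_\varepsilon(x)=\sup\{w:\ P(W(x)<w)\le\varepsilon\ \text{ in every model}\}.\tag{2}$$

Evaluating (2) requires optimizing a nonlinear functional over $d$ unknown measures.

### 2.3 Problem Reformulation

Consider a law with finitely many types, and select $k$ of them. We move the state $\xi=(m,M_1,\dots,M_k,c_1,\dots,c_k)$ in an auxiliary time $s$, keeping the other types fixed. Let $q$ be a real polynomial of degree at most $k-1$, whose coefficients are smooth functions of $\xi$, and set

$$A(\theta)=\frac{\theta\,q(\theta)}{\prod_{j=1}^k(1-c_j\theta)}.\tag{3}$$

**Lemma 2.2 (Splitting)** *There are a continuous process $\xi_s$, started at the given state and driven by a Brownian motion $B$, and a stopping time $\tau\in(0,1]$, with the following properties.*

*(i) Up to time $\tau$, the state stays in a prescribed neighborhood of its initial value. The $M_j$ stay positive, each $c_j$ keeps its sign, and $|c_j|$ does not increase.*

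*(ii) The exponent (1) satisfies*

$$d\Psi_s(\theta)=A_s(\theta)\,dB_s-\tfrac12A_s(\theta)^2\,ds,\tag{4}$$

*both for each imaginary $\theta$ and coefficient by coefficient in the Taylor expansion at zero.*

*(iii) The initial law is the average of the random laws with exponent $\Psi_\tau$.*

The noise in (4) has simple poles and changes only the mean and the weights. Its Itô correction has double poles, which can be cancelled by shrinking the scales, so no new type is ever created. With $p+1$ types we may take $q(\theta)=\theta^p$, and then the first $p$ cumulants do not move. This leads to our main result.

**Theorem 2.3 (Mixture representation)** *Let $p\ge2$, and let $X$ have a law in $\mathcal C$, with $E|X|^p<\infty$ and scales in a closed interval $I\ni0$. Then the law of $X$ is a mixture of laws in $\mathcal C$, each of which has at most $p$ types, has its scales in $I$, and has the same first $p$ moments as $X$.*

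The mixture does not depend on any payoff, so it can be applied to all the drivers at once. Call a model *elementary* if every driver has at most $p$ types.

**Theorem 2.4 (Worst-case models)**

*(i) Take any model and any Borel function $h:\mathbb R^d\to\mathbb R$ that is integrable under it. There is an elementary model in which $E[h(Y)]$ is at least as large.*

*(ii) For every $x\in\mathbb R^n$ and every $\varepsilon\in(0,1)$, the value of (2) is unchanged when only elementary models are considered.*

**Remarks.**

- Suppose that only means and variances are known, so that $p=2$ and $I_j=\mathbb R$. It suffices to consider drivers of the form $\sqrt a\,Z_c+\sqrt{1-a}\,Z'_{c'}$, with independent terms, $a\in[0,1]$ and $c,c'\in\mathbb R$. The adversary therefore chooses $3d$ numbers.
- If skewness and kurtosis are also known, four types per driver suffice.
- Part (i) covers expected utility, expected loss below a target, and portfolios containing European options.
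- The reduced problem is not claimed to be convex. The theorem also lets the drivers have different laws, and does not cover a requirement that they share one unknown law.

### 2.4 Structure of the Worst Case

The elementary laws are all needed.

**Theorem 2.5 (Minimality)** *Let $p\ge2$, and let $X$ have a law in $\mathcal C$ with at most $p$ types. There is a polynomial $h$ of degree $2p+2$, with positive leading coefficient, such that $E[h(X')]\in[0,\infty]$ for every $X'$ with a law in $\mathcal C$ and the same first $p$ moments as $X$. Moreover, $E[h(X')]=0$ if and only if $X'$ and $X$ have the same law.*

Theorems 2.3 and 2.5 together give a complete description. Among the mixtures of laws in $\mathcal C$ that share $p$ given moments, the extreme points are exactly the laws in $\mathcal C$ with these moments and at most $p$ types.

One might expect a similar theorem for all Lévy processes, with fixed jump sizes replacing exponential types. This already fails for $p=2$.

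**Proposition 2.6 (General jumps)** *For every $k\ge1$, there is an infinitely divisible law with finite variance that is not a mixture of infinitely divisible laws having the same variance and a Lévy measure supported on at most $k$ points.*

## 3 Portfolio Management with Unknown Dependence

### 3.1 Problem Formulation

We now drop the factor structure. A model is any law of $R$ with mean $\nu$ and a given positive definite covariance matrix $Q$, such that every linear combination of the $R_i$ has a law in $\mathcal C$. This includes all the models of Section 2 with $LL^\top=Q$. Let $\bar V_\varepsilon(x)$ be the value of (2) over this larger set. We exclude short sales and solve

$$\max\Big\{\bar V_\varepsilon(x):\ \sum_{i=1}^n x_i=w_0,\ x\ge0\Big\}.\tag{5}$$

### 3.2 Special Case: One Tail Probability

The event $\{X\ge t\}$ is unchanged when $X-t$ is multiplied by a positive number. This invariance removes one more type.

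**Theorem 3.1 (Worst-case tail)** *If $X$ has a law in $\mathcal C$ with mean zero and variance one, then for every $t>0$,*

$$P(X\ge t)\le\sup_{c\in\mathbb R}P(Z_c\ge t).$$

The bound is sharp, since each $Z_c$ is admissible. For $0<\varepsilon<1/2$, define

$$\kappa_\varepsilon=\sup_{c\in\mathbb R}\ \inf\{t:\ P(Z_c>t)\le\varepsilon\}.\tag{6}$$

This number is positive, as the choice $c=0$ shows. It is finite by Chebyshev's inequality.

### 3.3 General Case

Let $\mathcal E=\{z:(z-\nu)^\top Q^{-1}(z-\nu)\le\kappa_\varepsilon^2\}$, and define

$$F=\max\Big\{\nu^\top\chi-\kappa_\varepsilon\sqrt{\chi^\top Q\chi}:\ \sum_{i=1}^n\chi_i=1,\ \chi\ge0\Big\}.\tag{7}$$

**Theorem 3.2 (Optimal wealth and allocation)** *Let $0<\varepsilon<1/2$.*

*(i) For every nonzero $x\ge0$,*

$$\bar V_\varepsilon(x)\ge\min_{z\in\mathcal E}\sum_{i=1}^nx_ie^{z_i},$$

*with equality if all entries of $Q$ are nonnegative.*

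*(ii) If $\chi$ solves (7), then $\bar V_\varepsilon(w_0\chi)\ge w_0e^F$. If all entries of $Q$ are nonnegative, then $w_0\chi$ solves (5), and the optimal value is $w_0e^F$.*

The form $w_0e^F$ is the one that Kawas and Thiele (2008) found for their polyhedral set, and the separation argument behind (i) is standard. Theorem 3.1 supplies the exact size of the uncertainty set, so there is no budget left to tune.

## 4 Numerical Illustration

For $c>0$, put $\rho=1/(2c^2)$ and $y=\rho+t/c$. Conditioning on the number of jumps gives, for $t>0$,

$$P(Z_c>t)=e^{-\rho-y}\sum_{k\ge1}\frac{\rho^k}{k!}\sum_{i=0}^{k-1}\frac{y^i}{i!}.$$

Table 1 compares $\kappa_\varepsilon$ with the Gaussian quantile and with the radius $\sqrt{(1-\varepsilon)/\varepsilon}$ that is needed when all laws are allowed. The entries for $\kappa_\varepsilon$ come from an approximate search over $c>0$. They are not certified values, and no proof uses them.

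| Confidence | Gaussian | $\kappa_\varepsilon$ | All laws |
|---|---|---|---|
| 95% | 1.64 | 2.12 | 4.36 |
| 97.5% | 1.96 | 3.14 | 6.24 |
| 99% | 2.33 | 5.11 | 9.95 |

Table 1: Radius of the uncertainty set, in standard deviations.

At these levels, protection against the whole class $\mathcal C$ takes about half the distribution-free radius.

## 5 Conclusions

A manager who knows $p$ moments of each independent driver, and accepts that its jumps are completely monotone, does not have to settle the debate over the tails. Models with at most $p$ jump types per driver account for the worst case of every bounded payoff, and each law with at most $p$ types is an extreme point. With unknown dependence, nonnegative covariances and no short sales, the worst-case Value-at-Risk problem is exactly a Log-robust problem over an ellipsoid. We leave open the complexity of the reduced problem of Section 2 when the number of drivers is large.

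## A Proofs

### A.1 Proof of Lemma 2.1

Let $U$ be a standard exponential variable. By Bernstein's theorem, the jumps are completely monotone exactly when the Lévy measure has the form $\Pi=\int\mathrm{Law}(cU)\,\rho(dc)$, for a measure $\rho$ on $\mathbb R\setminus\{0\}$, which is then unique. We have

$$E[e^{\theta cU}-1-\theta cU]=\frac{c^2\theta^2}{1-c\theta}.$$

The Lévy–Khintchine formula therefore becomes (1), with $M=v\delta_0+2c^2\rho$ and $v$ the Gaussian variance.

An infinitely divisible law has a finite $l$-th absolute moment if and only if $\int_{|y|>1}|y|^l\,\Pi(dy)<\infty$ (Sato (1999), Theorem 25.3). Since $E[U^l]=l!$, the statements on moments and cumulants follow. □

### A.2 Proof of Lemma 2.2

If one selected scale is zero, we keep it equal to zero. We work in a small closed ball around the initial state, in the remaining coordinates, on which the weights are positive and the other scales are nonzero and distinct.

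Let $D(\theta)=\prod_j(1-c_j\theta)$. Its degree is $k$, or $k-1$ if one scale is zero. In both cases $\deg q\le\deg D$, so $(q-q(0)D)/(\theta D)$ vanishes at infinity. It has no pole at zero. The function $q^2/D^2$ is bounded at infinity, and vanishes there if no scale is zero. Partial fractions give

$$\frac{A(\theta)-q(0)\theta}{\theta^2}=\frac12\sum_j\frac{\eta_j}{1-c_j\theta},\qquad
\frac{A(\theta)^2}{\theta^2}=\sum_j\left[\frac{\alpha_j}{1-c_j\theta}+\frac{\beta_j\theta}{(1-c_j\theta)^2}\right].\tag{8}$$

For a zero scale, we take $\eta_j=\beta_j=0$ and let $\alpha_j$ be the value of $q^2/D^2$ at infinity. All coefficients are real and smooth on the ball. For $c_j\neq0$, comparing the double poles yields

$$\frac{\beta_j}{c_j}=\frac{q(1/c_j)^2}{\prod_{i\ne j}(1-c_i/c_j)^2}\ge0.\tag{9}$$

Solve

$$dm=q(0)\,dB,\qquad dM_j=\eta_j\,dB-\alpha_j\,ds,\qquad dc_j=-\frac{\beta_j}{M_j}\,ds.$$

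Let $\tau$ be the minimum of 1 and the time at which the state reaches the boundary of the ball. Then $\tau>0$, and (i) follows from (9).

The exponent is linear in $m$ and the $M_j$, and the $c_j$ have finite variation. Itô's formula thus has no second-order term:

$$d\Psi=\theta\,dm+\frac{\theta^2}{2}\sum_j\left[\frac{dM_j}{1-c_j\theta}+\frac{M_j\theta\,dc_j}{(1-c_j\theta)^2}\right].$$

By (8), this equals $A\,dB-\frac12A^2ds$. The same calculation for $\sum_jM_jc_j^l$, using the Taylor coefficients of (8), gives the identity coefficient by coefficient. This proves (ii).

For imaginary $\theta$, Itô's formula now gives

$$d\,e^{\Psi_s(\theta)}=e^{\Psi_s(\theta)}A_s(\theta)\,dB_s.\tag{10}$$

The integrand is bounded up to time $\tau$, so $E[e^{\Psi_\tau(\theta)}]=e^{\Psi_0(\theta)}$. Characteristic functions determine laws, which proves (iii). □

### A.3 Proof of Theorem 2.3

*Step 1: finitely many types.* Suppose that $X$ has $r$ types. Let $J\subseteq I$ be the convex hull of zero and its scales. Let $K$ be the set of laws in $\mathcal C$ that have at most $r$ types, scales in $J$, and the first $p$ moments of $X$. Let $K_p$ be the subset with at most $p$ types. Both sets are continuous images of compact parameter sets, so they are compact for weak convergence.

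The set $\hat K$ of mixtures of members of $K$ is compact, and it is the closed convex hull of $K$. By Milman's converse to the Krein–Milman theorem, its extreme points lie in $K$.

Take a member of $K$ with more than $p$ types. Apply Lemma 2.2 to $p+1$ of them, with $q(\theta)=\theta^p$. Since $A(\theta)=O(\theta^{p+1})$, the first $p$ cumulants are constant by (4). The scales stay in $J$ and their number does not increase, so the law at time $\tau$ belongs to $K$. By (10) and the Itô isometry, with $\theta=\sqrt{-1}$,

$$E\big|e^{\Psi_\tau(\theta)}-e^{\Psi_0(\theta)}\big|^2=E\int_0^\tau\big|e^{\Psi_s(\theta)}A_s(\theta)\big|^2ds>0.$$

Thus the real or the imaginary part of $e^{\Psi_\tau(\theta)}$ is not constant. Conditioning on whether that part exceeds its mean writes the initial law as a proper convex combination of two different members of $\hat K$. The initial law is therefore not extreme.

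All extreme points of $\hat K$ hence lie in $K_p$. By the Krein–Milman theorem, $\hat K$ is the closed convex hull of $K_p$. As $K_p$ is compact, this hull is the set of mixtures of its members. It contains the law of $X$.

*Step 2: approximation.* For general $M$, round each scale toward zero to the grid $\{j/N:|j|\le N^2\}$. Let $X_N$ have the same mean as $X$ and the resulting image measure. Its scales lie in $I$. Since $|1-c\theta|\ge1$ for imaginary $\theta$, dominated convergence in (1) shows that $X_N\to X$ in law.

We claim that the variables $|X_N|^p$ are uniformly integrable. Fix $b>0$ and write $X_N=X_N'+X_N''$, where $X_N''$ is the centered independent component that comes from the original scales with $|c|>b$. Each cumulant of $X_N'$ is bounded uniformly in $N$, and hence so is its moment of order $2p$.

Rosenthal's inequality, for a centered infinitely divisible variable $G$ with Lévy measure $\Pi$, reads

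$$E|G|^p\le C_p\Big((\mathrm{Var}\,G)^{p/2}+\int|y|^p\,\Pi(dy)\Big).$$

It gives

$$\sup_NE|X_N''|^p\le C_p'\Big(M(\{|c|>b\})^{p/2}+\int_{|c|>b}|c|^{p-2}M(dc)\Big).$$

The right-hand side tends to zero as $b\to\infty$, which proves the claim. In particular, $E[X_N^l]\to E[X^l]$ for $l\le p$.

*Step 3: passage to the limit.* Let $\Theta$ be the compact set of parameters $\vartheta=(M_j,c_j)_{j\le p}$ with $M_j\ge0$, $\sum_jM_j\le\mathrm{Var}\,X$, and $c_j$ in the closure of $I$ in $[-\infty,\infty]$. Define $P_\vartheta$ by (1) with $m=E[X]$, omitting any term with an infinite scale. The map $\vartheta\mapsto P_\vartheta$ is weakly continuous, because $\theta^2/(1-c\theta)\to0$ as $|c|\to\infty$.

By Step 1, the law of $X_N$ is $\int P_\vartheta\,\lambda_N(d\vartheta)$, where the probability measure $\lambda_N$ is carried by laws with the first $p$ moments of $X_N$. Along a subsequence, $\lambda_N$ converges weakly to some $\lambda$. The law of $X$ is then $\int P_\vartheta\,\lambda(d\vartheta)$. In particular, $P_\vartheta$ has a finite $p$-th absolute moment for $\lambda$-almost every $\vartheta$.

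It remains to check that no moment is lost in the limit. Fix $l\le p$, and let $g_b(y)=(\max(-b,\min(y,b)))^l$. This function is bounded and continuous, so

$$\int\Big|\int g_b\,dP_\vartheta-E[X^l]\Big|\,\lambda(d\vartheta)
=\lim_N\int\Big|\int g_b\,dP_\vartheta-E[X_N^l]\Big|\,\lambda_N(d\vartheta)
\le\sup_NE\big[|X_N|^l\,1_{\{|X_N|>b\}}\big].$$

The last term tends to zero as $b\to\infty$. By Fatou's lemma, $\int y^l\,P_\vartheta(dy)=E[X^l]$ for $\lambda$-almost every $\vartheta$. □

### A.4 Proof of Theorem 2.4

Apply Theorem 2.3 to each driver, and draw the $d$ mixing parameters independently. This represents the joint law of $Y$ as a mixture of elementary models. By Fubini's theorem, $E[h(Y)]$ is the average of its values in these models, so at least one of the values is no smaller. This proves (i).

For (ii), let $h$ be the indicator of $\{W(x)<w\}$. By (i), the condition in (2) holds for all models if and only if it holds for all elementary models. □

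### A.5 Proof of Theorem 2.5

Let $\Psi$ and $M$ belong to $X$. Choose a monic polynomial $\Omega$ of degree $p$ with $p$ distinct real roots that include the scales of $X$. Write $\Omega(c)^2=\sum_{l=0}^{2p}b_lc^l$. Define polynomials $a_l$ and $h$ by

$$e^{\theta y-\Psi(\theta)}=\sum_{l\ge0}a_l(y)\theta^l,\qquad h=2\sum_{l=0}^{2p}b_l\,a_{l+2}.$$

The leading term of $a_l$ is $y^l/l!$, so $h$ has degree $2p+2$ and a positive leading coefficient. If $X'$ has an infinite moment of order $2p+2$, then $E[h(X')]=\infty$.

Otherwise, let $M'$ belong to $X'$, and put $\delta_l=\frac12\int c^{l-2}(M'-M)(dc)$ for $2\le l\le2p+2$. The means agree, and $\delta_l=0$ for $l\le p$. For $l\le2p+2$, the number $E[a_l(X')]$ is therefore the coefficient of $\theta^l$ in $\exp\big(\sum_{i=p+1}^{2p+2}\delta_i\theta^i\big)$. It equals $\delta_l$ for $2\le l\le2p+1$, and it equals $\delta_{2p+2}+\frac12\delta_{p+1}^2$ for $l=2p+2$. Since $\int\Omega^2dM=0$, we obtain

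$$E[h(X')]=\int\Omega^2\,dM'+\delta_{p+1}^2\ \ge0.$$

This vanishes when $M'=M$. Conversely, if it vanishes, then $M'-M$ is supported on the $p$ roots of $\Omega$, and its moments of orders $0,\dots,p-1$ are zero. The Vandermonde matrix of the roots is invertible, so $M'=M$. □

### A.6 Proof of Proposition 2.6

Choose $y_1,\dots,y_r\in[1,2]$ linearly independent over the rationals. Let $X=\sum_jy_jN_j$, with independent Poisson variables $N_j$ of mean $1/r$. Then $\mathrm{Var}\,X\ge1$ and $E[X^4]\le240$.

Let $S$ be the set of subset sums of the $y_j$. Since $P(N_j\ge2)\le1/(2r^2)$, we have $P(X\notin S)\le1/(2r)$. A nonconstant arithmetic progression meets $S$ in at most two points. Otherwise, by rational independence, one vertex of the cube $\{0,1\}^r$ would be a proper convex combination of two others.

Suppose that a mixture as in the statement exists. Almost all its components are carried by a countable set, so they have no Gaussian part. By Markov's inequality, components of total weight at least $1/2$ have fourth moment at most $480$. Their fourth cumulant is then at most an absolute constant $C$.

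Each such component has a jump size $y$, with Poisson mean $\rho$, such that $\rho y^2\ge1/k$ and $\rho y^4\le C$. Hence $\rho\ge1/(Ck^2)$. A Poisson variable with at least this mean avoids any two given values with probability at least some $\delta_k>0$ depending only on $k$. Conditioning on the other jumps shows that the component gives mass at least $\delta_k$ to the complement of $S$.

It follows that $\delta_k/2\le1/(2r)$, which is false for large $r$. □

### A.7 Proof of Theorem 3.1

Consider the laws in $\mathcal C$ with mean zero, variance at most one, and at most two types. They form a compact set, by the parametrization in Step 3 of A.3. On this set the probability of $[t,\infty)$ is upper semicontinuous, so it has a maximum $P^*>0$. By Theorem 2.3, $P(X\ge t)\le P^*$.

The variance is lower semicontinuous on the same set. We can thus choose a maximizer $X^*$ of least variance $v_0$. Since $P^*>0$ and $t>0$, we have $v_0>0$.

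Suppose that $X^*$ has two types. Put $\gamma=v_0/t^2$, and apply Lemma 2.2 to $X^*-t$ with

$$q(\theta)=1+(\gamma m-c_1-c_2)\theta,$$

in a neighborhood on which $m<0$. Then $A(\theta)=\theta+\gamma m\theta^2+O(\theta^3)$. By (4), the mean $m$ and the variance $v$ satisfy

$$dm=dB,\qquad dv=2\gamma m\,dB-ds,\qquad d(v-\gamma m^2)=-(1+\gamma)\,ds.$$

Initially $v=\gamma m^2$, so $v_\tau<\gamma m_\tau^2$.

For a given outcome of the process, let $G$ have exponent $\Psi_\tau$. The variable $t+tG/|m_\tau|$ has mean zero, at most two types, and variance less than $v_0$. It is at least $t$ exactly when $G\ge0$. By the choice of $v_0$, we get $P(G\ge0)<P^*$. But Lemma 2.2(iii) says that the average of these probabilities is $P(X^*-t\ge0)=P^*$, a contradiction.

Hence $X^*$ has one type, and it is distributed as $\sqrt{v_0}\,Z_c$ for some $c$. Finally, $P^*=P(Z_c\ge t/\sqrt{v_0})\le P(Z_c\ge t)$. □

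### A.8 Proof of Theorem 3.2

Write $\kappa=\kappa_\varepsilon$. By (6), $P(Z_c>\kappa)\le\varepsilon$ for all $c$. Apply Theorem 3.1 at $t>\kappa$ and let $t\downarrow\kappa$. This gives $P(X>\kappa)\le\varepsilon$ for every $X$ with a law in $\mathcal C$, mean zero and variance one.

(i) Let $f(z)=\sum_ix_ie^{z_i}$. Let $z^*$ minimize $f$ over $\mathcal E$, and set $a=\nabla f(z^*)$, a nonzero nonnegative vector. Optimality gives

$$z^*=\nu-\kappa u,\qquad u=\frac{Qa}{\sqrt{a^\top Qa}}.$$

By convexity, $f(R)<f(z^*)$ implies $a^\top(R-z^*)<0$, that is,

$$\frac{a^\top(\nu-R)}{\sqrt{a^\top Qa}}>\kappa.$$

This event has probability at most $\varepsilon$ in every model. Hence $\bar V_\varepsilon(x)\ge f(z^*)$.

Now suppose that $Q$ has nonnegative entries, and let $w>f(z^*)$. Then $u\ge0$, so $f(\nu-tu)$ is continuous and nonincreasing in $t$. Choose $t<\kappa$ with $f(\nu-tu)<w$. By (6), some $c$ satisfies $P(Z_c>t)>\varepsilon$, and therefore $P(f(\nu-uZ_c)<w)>\varepsilon$.

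The matrix $Q-uu^\top$ is positive semidefinite by the Cauchy–Schwarz inequality. Let $G_b$ be a vector of $n$ independent copies of $Z_b$, independent of $Z_c$, and set

$$R^{(b)}=\nu-uZ_c+(Q-uu^\top)^{1/2}G_b.$$

This is an admissible model. As $b\to\infty$, (1) shows that $G_b\to0$ in probability. The set $\{f<w\}$ is open, so $P(f(R^{(b)})<w)>\varepsilon$ for large $b$. This proves equality.

(ii) Let $\chi$ solve (7). By convexity of the exponential, every $z\in\mathcal E$ satisfies

$$\sum_i\chi_ie^{z_i}\ge e^{\chi^\top z}\ge e^F.$$

Together with (i), this gives $\bar V_\varepsilon(w_0\chi)\ge w_0e^F$.

By the minimax theorem, $F=\min_{z\in\mathcal E}\max_iz_i$. At a minimizer $\bar z$, every feasible $x$ satisfies $\sum_ix_ie^{\bar z_i}\le w_0e^F$. When $Q$ has nonnegative entries, the equality in (i) then gives $\bar V_\varepsilon(x)\le w_0e^F$ for every feasible $x$. □
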